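\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\hyp}[1]{\par\smallskip\noindent\textbf{(#1)}~}

\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\x{\mathbf{x}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\G{\mathbf{G}}\def\I{\mathbf{I}}\def\M{\mathbf{M}}\def\N{\mathbf{N}}
\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\Z{\mathbf{Z}}\def\bS{\mathbf{S}}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}\def\cU{\mathcal{U}}
\def\bigO{\mathcal{O}}\def\tO{\widetilde{\mathcal{O}}}\def\one{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\somf}{\textsc{somf}\xspace}
\newcommand{\samm}{\textsc{samm}\xspace}

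\begin{document}
\title{Pathwise Descent for\\Subsampled Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mensch, Mairal, Thirion and Varoquaux
on subsampled online matrix factorization: almost surely, the risk converges
along the iterates and their limit points are stationary. We add the averaged
surrogate error to the true risk. The resulting function decreases along each
run, up to a summable error, so that the analysis is deterministic. Probability
is confined to one elementary lemma. The proof needs no martingale convergence
theorem, no empirical process theory and no parametrization of the surrogates.
It covers the general scheme of stochastic approximate
majorization-minimization, allows a wider range of weights, and requires
non-degeneracy only after finitely many iterations.
\end{abstract}

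\section{Introduction}

Online matrix factorization~\cite{mbps} learns a dictionary from a stream of
samples by minimizing a running average of upper bounds on the loss. Its cost
per iteration grows with the dimension of the samples. To lower this cost,
Mensch, Mairal, Thirion and Varoquaux~\cite{mmtv} introduced \emph{subsampled
online matrix factorization} (\somf), which computes codes and updates the
dictionary on a random subset of the rows. Their principal result
\cite[Prop.~1]{mmtv} is that \somf still finds stationary points of the
empirical risk. They deduce it from a theorem on \emph{stochastic approximate
majorization-minimization} (\samm) \cite[Prop.~3]{mmtv}.

Two lines of analysis exist for algorithms of this kind. The first follows the
value of the averaged surrogate, using quasi-martingales and empirical
processes~\cite{mbps,smm,mmtv}. Razaviyayn, Sanjabi and Luo~\cite{ssum} give a
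related proof for exact steps and uniform averaging. Lyu~\cite{lyu} extends this
line to dependent data and obtains rates, with subsampled factorization among
the applications, through a considerably longer analysis. The second line views
the parameters of the surrogate as a stochastic approximation
scheme; see~\cite{fedmm}, where surrogates are minimized exactly. Both lines are
designed for general data distributions.

The theorems of~\cite{mmtv}, however, concern finitely many samples. In this
case the sampling error is a combination of finitely many fixed functions with
small coefficients, and it therefore has a small \emph{Lipschitz constant}. It
changes very little over one short step. We show that this is enough to run the
descent argument of batch majorization-minimization on each sample path.

\subsubsection*{Contribution}
We prove one deterministic descent result (Proposition~\ref{prop:path}) and
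derive from it the convergence of \somf (Proposition~\ref{prop:somf}) and of
\samm (Proposition~\ref{prop:samm}). No lemma of the works above is assumed.
Besides basic calculus and convexity, we use the inequalities of Markov and
Hoeffding, the Borel--Cantelli lemma and Danskin's formula.

\subsubsection*{Notations}
Norms are Euclidean for vectors and Frobenius for matrices. Given weights
$w_t=t^{-u}$ and a sequence $(y_t)_t$ of numbers, matrices or functions, we put
$\bar y_t\triangleq(1-w_t)\bar y_{t-1}+w_ty_t$. As $w_1=1$, this is a convex
combination of $y_1,\dots,y_t$. We write $\tO(y_t)$ for $\bigO(y_t\log^mt)$ with
some fixed $m$. Implied constants, and the meaning of ``large $t$'', may depend
on the run. We often use \emph{quadratic growth}: if $z$ minimizes a
$\rho$-strongly convex function $\psi$ on a convex set, then
$\psi(y)-\psi(z)\ge\frac\rho2\|y-z\|^2$ on that set.

\section{Prior art: subsampled factorization with approximate
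majorization-minimization}

\subsection{Problem statement}

Let $\x^{(1)},\dots,\x^{(n)}\in\RR^p$ be the samples. Dictionaries range over a
set $\cC\subset\RR^{p\times k}$ that is a product of compact convex sets, one
per column. Codes range over $\cA=\RR^k$ or $\cA=\RR_+^k$. The penalty
$\Omega:\RR^k\to\RR_+$ is convex with $\Omega(0)=0$, and $\lambda\ge0$. This
includes the elastic-net and non-negative settings of~\cite{mmtv}. We minimize
over $\cC$ the risk $\bar f\triangleq\frac1n\sum_if^{(i)}$, where
\begin{equation*}
 f^{(i)}(\D)\triangleq\inf_{\balpha\in\cA}\ell^{(i)}(\D,\balpha),\qquad
 \ell^{(i)}(\D,\balpha)\triangleq
 \tfrac12\|\x^{(i)}-\D\balpha\|^2+\lambda\Omega(\balpha).
\end{equation*}

\subsection{Subsampled online matrix factorization}

Fix $r\ge1$, $\D_0\in\cC$ and weights $\gamma_c=c^{-v}$. At iteration $t$, \somf
draws a uniform index $i_t$ and a diagonal mask $\M_t$, whose diagonal entries
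equal $r$ with probability $1/r$ and $0$ otherwise. All draws are independent.
Write $\x_t=\x^{(i_t)}$, and let $c_t^{(i)}$ count the times $s\le t$ with
$i_s=i$. The iteration has four steps.
\begin{enumerate}
\item \emph{Estimators.} Put $\gamma_t^{(i)}=\gamma_{c_t^{(i)}}$ if $i=i_t$, and
$\gamma_t^{(i)}=0$ otherwise. Starting from zero, update
\begin{equation}\label{eq:est}
\begin{split}
 \G_t^{(i)}&=(1-\gamma_t^{(i)})\G_{t-1}^{(i)}
   +\gamma_t^{(i)}\D_{t-1}^\top\M_t\D_{t-1},\\
 \bbeta_t^{(i)}&=(1-\gamma_t^{(i)})\bbeta_{t-1}^{(i)}
   +\gamma_t^{(i)}\D_{t-1}^\top\M_t\x^{(i)}.
\end{split}
\end{equation}
Set $\bbeta_t=\bbeta_t^{(i_t)}$, and either $\G_t=\G_t^{(i_t)}$ or
$\G_t=\D_{t-1}^\top\D_{t-1}$. These are variants (b) and (c) of~\cite{mmtv}.

\item \emph{Code.} Let $\balpha_t$ minimize over $\cA$ the function
$\hat\ell_t(\balpha)\triangleq
\frac12\balpha^\top\G_t\balpha-\balpha^\top\bbeta_t+\lambda\Omega(\balpha)$.

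\item \emph{Surrogate.} Set $g_t\triangleq\ell^{(i_t)}(\cdot,\balpha_t)$. The
average $\bar g_t$ is quadratic with gradient $\D\bar\C_t-\bar\B_t$, where
$\C_t=\balpha_t\balpha_t^\top$ and $\B_t=\x_t\balpha_t^\top$.

\item \emph{Dictionary.} Starting from $\D_{t-1}$, visit each column once, in
any order. Minimize $\bar g_t$, within $\cC$, over the entries of that column
selected by $\M_t$. The result is $\D_t$.
\end{enumerate}
In \cite[Alg.~4]{mmtv}, the update of column $j$ is written as a projected
gradient step of size $1/\bar\C_t[j,j]$. This is the same operation, because the
Hessian in that column is $\bar\C_t[j,j]\,\I$.

\subsection{Stochastic approximate majorization-minimization}\label{sec:general}

In the general scheme, $\Theta\subset\RR^K$ is compact and convex, and
$\bar f=\frac1n\sum_if^{(i)}$ for given functions $f^{(i)}:\RR^K\to\RR$.
Iteration $t$ selects an index $i_t$, builds a surrogate $g_t:\RR^K\to\RR$ of
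$f_t\triangleq f^{(i_t)}$ near $\theta_{t-1}$, and moves to a point
$\theta_t\in\Theta$ that reduces $\bar g_t$. We write $h_t\triangleq g_t-f_t$
for the surrogate error. When $\bar g_t$ is strongly convex, $\theta_t^\star$
denotes its minimizer on $\Theta$, and
\begin{equation*}
 \delta_t(\theta)\triangleq
 \bigl(\bar g_t(\theta)-\bar g_t(\theta_t^\star)\bigr)^{1/2},
 \qquad\theta\in\Theta .
\end{equation*}
A point $\theta_\infty\in\Theta$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
 \liminf_{\tau\downarrow0}
 \frac{\bar f(\theta_\infty+\tau(\theta-\theta_\infty))-\bar f(\theta_\infty)}
 {\tau}\ge0\qquad\text{for all }\theta\in\Theta .
\end{equation}
When directional derivatives exist, this is the condition
$\nabla\bar f(\theta_\infty,\theta-\theta_\infty)\ge0$ of~\cite{mmtv}.

\section{Pathwise descent with a corrected surrogate}

The proof in~\cite{mmtv} follows $\bar g_t(\theta_t)$. Each new sample changes
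this value by a random amount of order $w_t$. Since $\sum_tw_t=\infty$, these
changes have to be averaged out by conditional expectations. We follow instead
the \emph{corrected surrogate}
\begin{equation}\label{eq:phi}
 \varphi_t\triangleq\bar f+\bar h_t=\bar g_t+(\bar f-\bar f_t).
\end{equation}
Each of its two expressions handles one half of an iteration.
\begin{itemize}
\item By the first, a new sample enters only through its error $h_t$, which is
nearly zero at the current point. The random term of order $w_t$ has cancelled.
\item By the second, a step that reduces $\bar g_t$ also reduces $\varphi_t$, up
to the variation of $\bar f-\bar f_t$. This function has Lipschitz constant
$\tO(w_t^{1/2})$ and the step has length $\bigO(w_t)$. The product is summable
when $u>2/3$.
\end{itemize}
We evaluate $\varphi_t$ at the exact minimizers $\theta_t^\star$. Two lags then
remain to be bounded: that of $\theta_t$ behind $\theta_t^\star$, and that of
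the estimators~\eqref{eq:est} behind the dictionary. Both drift slowly and
contract often, so one lemma bounds both. Table~\ref{tab} lists what these
observations replace.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs}\label{tab}
\begin{tabular}{lll}
\toprule
Task & Proof in \cite{mmtv} & This proof\\
\midrule
Convergence of values & Quasi-martingale theorem
  & Summing inequality \eqref{eq:descent}\\
Sampling error & Weighted empirical processes & $n$ scalar averages\\
Inexact minimization & Implicit recursion, Doob's theorem
  & Linear recursion, Lemma~\ref{lem:forget}\\
Lag of the estimators & Double sums over random visit times
  & Linear recursion, Lemma~\ref{lem:forget}\\
Stationarity & Limits of parametrized surrogates
  & Reflection inequality \eqref{eq:reflect}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Descent on ``risk plus surrogate
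error'' underlies incremental EM~\cite{neal} and incremental
majorization-minimization~\cite{miso}. Those algorithms minimize this sum,
whereas here it serves only in the analysis. The $\bigO(w_t)$ motion of exact
minimizers is from~\cite{mbps,smm}. From~\cite{mmtv} we keep the use of
iterations with a full mask, and the separation of the estimation error into lag
and mask noise. Lemma~\ref{lem:forget} is a variant of Chung's
lemma~\cite{chung}, proved by cutting off the distant past as in the lag
estimate of~\cite{mmtv}. Recurrence of the samples replaces independence in the
analysis of incremental methods by Powell and Lyu~\cite{powell}.

\section{Convergence analysis}

We state the theorem on \somf first, then the deterministic result behind it,
and last the theorem on \samm. All proofs are in the Appendix.

\subsection{Convergence of \somf}

We make one assumption on the run and one on the weights.

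\hyp{A} There is $\rho>0$ such that $\bar\C_t\succeq\rho\I$ and
$\G_t\succeq\rho\I$ for large $t$.

\hyp{B} The exponents of $w_t=t^{-u}$ and $\gamma_c=c^{-v}$ satisfy
$\frac23<u\le1$ and $1-u<v<\frac{3u-1}2$.

\begin{proposition}[\somf]\label{prop:somf}
Assume \textup{(B)} and use variant \textup{(b)} or \textup{(c)}, with any
$r\ge1$. On almost every run that satisfies \textup{(A)}, the sequence
$\bar f(\D_t)$ converges, and every limit point $\D_\infty$ of $(\D_t)_t$
satisfies
\begin{equation*}
 \nabla\bar f(\D_\infty,\D-\D_\infty)\ge0\qquad\text{for all }\D\in\cC .
\end{equation*}
\end{proposition}

This contains \cite[Prop.~1]{mmtv}. That statement takes
$u\in(\frac{11}{12},1)$ and $v\in(\frac34,3u-2)$, which implies (B), and it
imposes (A) at every iteration. Here both $\rho$ and the time from which (A)
holds may depend on the run. This is useful because $\bar\C_1$ has rank at most
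one. Before that time, any choice of $\balpha_t\in\cA$ and $\D_t\in\cC$ is
allowed.

\subsection{Assumptions and result on a single path}

Consider fixed sequences $(i_t,g_t,\theta_t)_t$ as in Section~\ref{sec:general},
with $\frac23<u\le1$. Nothing is random in this subsection.

\begin{definition}[Frequent set]
A set $\cT$ of integers is \emph{frequent} if, for some constant $C$, it meets
$(t,t+C\log t]$ for all large $t$.
\end{definition}

\hyp{C} \emph{Balanced sampling.} With $\pi_t^{(i)}\triangleq\one_{i_t=i}$, we
have $\bar\pi_t^{(i)}-\frac1n=\tO(t^{-u/2})$ for each $i$.

\hyp{D} \emph{Majorization.} All $h_t$ are non-negative on a fixed neighborhood
of $\Theta$. For some $R,\rho>0$, all $f^{(i)}$ and $g_t$ are $R$-Lipschitz on
$\Theta$, and $\bar g_t$ is $\rho$-strongly convex for large $t$.

\hyp{E} \emph{Frequent progress.} There are $\kappa\in(0,1]$ and a frequent set
$\cT$ such that
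$\delta_t(\theta_t)\le(1-\kappa\one_{t\in\cT})\,\delta_t(\theta_{t-1})$ for
large $t$.

\hyp{F} \emph{Summable errors.} The numbers $e_t\triangleq h_t(\theta_{t-1})$
are bounded and $\sum_tw_te_t<\infty$.

\begin{definition}[Regular point]
A point $\theta\in\Theta$ is \emph{regular} if, for each $d\in\RR^K$,
\begin{equation*}
 \sup_t\,\bigl[h_t(\theta+\tau d)+h_t(\theta-\tau d)-2h_t(\theta)\bigr]
 \le o(\tau)\qquad\text{as }\tau\downarrow0 .
\end{equation*}
\end{definition}

\begin{proposition}[Pathwise descent]\label{prop:path}
Under \textup{(C)--(F)}, the sequence $\bar f(\theta_t)$ converges, and every
regular limit point of $(\theta_t)_t$ is stationary.
\end{proposition}

\subsection{Convergence of \samm}

Let $\cF_{t-1}\subset\cF_{t-1/2}\subset\cF_t$ describe the history before
iteration $t$, before its minimization step, and after that step. The two
approximations of \samm are controlled as follows, for constants $\rho,L>0$ and
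$\mu\in(0,1]$.

\hyp{G} Each $g_t$ is $\rho$-strongly convex, and $h_t$ has an $L$-Lipschitz
gradient. There are $\epsilon_t\ge0$ such that
$h_t(\theta_{t-1})\le\epsilon_t$, and $h_t\ge-\epsilon_t$ on a fixed
neighborhood of $\Theta$. Almost surely, $(\epsilon_t)_t$ is bounded and
$\sum_tw_t\epsilon_t<\infty$.

\hyp{H} For all $t$, $\delta_t(\theta_t)\le\delta_t(\theta_{t-1})$ and
$\EE[\delta_t(\theta_t)^2\mid\cF_{t-1/2}]\le(1-\mu)\,\delta_t(\theta_{t-1})^2$.

\begin{proposition}[\samm]\label{prop:samm}
Let the $f^{(i)}$ be Lipschitz on $\Theta$, the indices independent and uniform,
and $\frac23<u\le1$. Under \textup{(G)} and \textup{(H)}, almost surely,
$\bar f(\theta_t)$ converges and every limit point of $(\theta_t)_t$ is
stationary.
\end{proposition}

In \cite[Prop.~3]{mmtv}, $u\in(\frac34,1)$, $\epsilon_t\to0$ almost surely, and
$\EE[\epsilon_t]=\bigO(t^{2(u-1)-\eta})$ with $\eta>0$. Then
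$w_t\EE[\epsilon_t]=\bigO(t^{u-2-\eta})$ is summable, so our conditions on
$\epsilon_t$ hold. The compact parametrization assumed there is not needed.

One hypothesis of that statement needs a correction. Definition~2
of~\cite{mmtv} asks for $h_t\ge-\epsilon_t$ on $\Theta$ only, but the proof uses
this bound on all of $\RR^K$, where it is also required in~\cite{smm,lyu}. A
neighborhood suffices, as in~\cite{ssum}, while $\Theta$ alone does not. Indeed,
take $\Theta=[0,1]$, $n=1$, $\bar f(\theta)=-\theta$, $g_t(\theta)=\theta^2$,
$\theta_t=2^{-t}$ and $\epsilon_t=2^{2-t}$. Then $h_t\ge0$ on $\Theta$ and all
other hypotheses hold, yet the limit $0$ is not stationary. This does not affect
\somf, whose surrogates majorize everywhere.

\section{Conclusion}

On a finite dataset, \somf and \samm are descent methods for the corrected
surrogate~\eqref{eq:phi}, up to errors that are summable on almost every run.
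This gives the guarantees of~\cite{mmtv} by elementary means. As in that work,
the result is asymptotic, and its constants depend on the small probability
$r^{-p}$ of a full mask. Our argument uses the finiteness of the dataset, so it
does not replace~\cite{smm,lyu} for general data distributions.

\appendix[Proofs of convergence]

We prove three lemmas, then Proposition~\ref{prop:path}. The two other
propositions follow by checking its assumptions.

\subsection{Random draws, forgetting, estimate stability}

\begin{lemma}[Random draws]\label{lem:draws}
The following hold almost surely.
\begin{enumerate}
\item[(i)] If events $E_t\in\cF_t$ satisfy $\PP[E_t\mid\cF_{t-1}]\ge q>0$ for a
filtration $(\cF_t)_t$, then $\{t:E_t\text{ occurs}\}$ is frequent.
\item[(ii)] If $(\xi_t)_t$ are bounded i.i.d.\ variables, $a\in(0,1]$ and
$y_t=(1-t^{-a})y_{t-1}+t^{-a}\xi_t$, then $y_t-\EE[\xi_1]=\tO(t^{-a/2})$.
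\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $m=\lceil\frac2q\log t\rceil$, the probability that none of
$E_{t+1},\dots,E_{t+m}$ occurs is at most $(1-q)^m\le t^{-2}$. Apply the
Borel--Cantelli lemma.

(ii) Rescale so that $\xi_t\in[0,1]$, and write
$y_t=\sum_{s\le t}\omega_{s,t}\xi_s$, with non-negative weights of sum one.
Since $s^a-1\le(s-1)^a$, we have $(1-s^{-a})(s-1)^{-a}\le s^{-a}$ for $s\ge2$.
Therefore
\begin{equation}\label{eq:weights}
 \omega_{1,t}\le\dots\le\omega_{t,t}=t^{-a},
\end{equation}
and $\sum_s\omega_{s,t}^2\le t^{-a}$. Hoeffding's inequality~\cite{hoeffding}
states that
$\PP[|y_t-\EE y_t|\ge z]\le2\exp(-2z^2/\sum_s\omega_{s,t}^2)$. For
$z^2=t^{-a}\log t$ this is at most $2t^{-2}$. Apply the Borel--Cantelli lemma
again.
\end{proof}

\begin{lemma}[Forgetting]\label{lem:forget}
Let $\cT$ be frequent, $\kappa\in(0,1]$, $a\in[0,1)$ and $b>0$. If a bounded
sequence $y_t\ge0$ satisfies
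\begin{equation*}
 y_t\le(1-\kappa t^{-a}\one_{t\in\cT})\,y_{t-1}+\tO(t^{-b})
\end{equation*}
for large $t$, then $y_t=\tO(t^{a-b})$.
\end{lemma}

\begin{proof}
Unroll the last $m=\lceil t^a\log^3t\rceil$ steps, noting that $m=o(t)$. At
least $c\,t^a\log^2t$ of them lie in $\cT$, for a constant $c>0$. Each of those
contributes a factor at most $\exp(-\kappa t^{-a})$. Hence
\begin{equation*}
 y_t\le e^{-c\kappa\log^2t}\,\sup_sy_s+m\,\tO(t^{-b}),
\end{equation*}
and the first term decays faster than any power of $t$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Under \textup{(D)} and \textup{(E)},
$\|\theta_t^\star-\theta_{t-1}^\star\|=\bigO(w_t)$ and
$\|\theta_t-\theta_t^\star\|=\tO(w_t)$. In particular
$\|\theta_t-\theta_{t-1}\|=\tO(w_t)$.
\end{lemma}

\begin{proof}
Let $t$ be large and $\theta\in\Theta$. Quadratic growth gives
\begin{equation}\label{eq:growth}
 \|\theta-\theta_t^\star\|\le\sqrt{2/\rho}\;\delta_t(\theta).
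\end{equation}
With $C=R\sqrt{2/\rho}$, it follows that
\begin{align*}
 \delta_t(\theta)^2
 &=(1-w_t)\bigl(\bar g_{t-1}(\theta)-\bar g_{t-1}(\theta_t^\star)\bigr)
   +w_t\bigl(g_t(\theta)-g_t(\theta_t^\star)\bigr)\\
 &\le\delta_{t-1}(\theta)^2+Cw_t\,\delta_t(\theta).
\end{align*}
Solving this quadratic inequality yields
$\delta_t(\theta)\le\delta_{t-1}(\theta)+Cw_t$. At $\theta=\theta_{t-1}^\star$
we get $\delta_t(\theta_{t-1}^\star)\le Cw_t$. At $\theta=\theta_{t-1}$, using
(E), we get
\begin{equation*}
 \delta_t(\theta_t)\le(1-\kappa\one_{t\in\cT})\,\delta_{t-1}(\theta_{t-1})+Cw_t .
\end{equation*}
As $\delta_t^2\le R\operatorname{diam}\Theta$, Lemma~\ref{lem:forget} with $a=0$
gives $\delta_t(\theta_t)=\tO(w_t)$. Both claims now follow
from~\eqref{eq:growth}.
\end{proof}

\subsection{Pathwise descent --- Proof of Proposition~\ref{prop:path}}

We use twice the following fact: a sequence that is bounded below converges if
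its increments are bounded above by a summable sequence. For large $t$, put
\begin{equation*}
 H_t\triangleq\bar h_t(\theta_t^\star)\ge0,\qquad
 U_t\triangleq\varphi_t(\theta_t^\star)=\bar f(\theta_t^\star)+H_t .
\end{equation*}
By (D), $h_t$ and $\bar h_t$ are $2R$-Lipschitz on $\Theta$.

\subsubsection{The descent inequality}
By (C), the function
$\bar f-\bar f_t=\sum_i(\frac1n-\bar\pi_t^{(i)})f^{(i)}$ tends to zero uniformly
on $\Theta$, and its Lipschitz constant there is $\tO(t^{-u/2})$. Since
$\bar g_t(\theta_t^\star)\le\bar g_t(\theta_{t-1}^\star)$,
identity~\eqref{eq:phi} and Lemma~\ref{lem:stab} give
\begin{equation*}
 U_t\le\varphi_t(\theta_{t-1}^\star)+\tO(t^{-3u/2})
 =\bar f(\theta_{t-1}^\star)+\bar h_t(\theta_{t-1}^\star)+\tO(t^{-3u/2}).
\end{equation*}
Lemma~\ref{lem:stab} also gives $h_t(\theta_{t-1}^\star)\le e_t+\tO(w_t)$, so
that
\begin{equation}\label{eq:gap}
 \bar h_t(\theta_{t-1}^\star)\le(1-w_t)H_{t-1}+w_te_t+\tO(w_t^2).
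\end{equation}
Combining the two bounds,
\begin{equation}\label{eq:descent}
 U_t\le U_{t-1}-w_tH_{t-1}+w_te_t+\tO(t^{-3u/2}).
\end{equation}
The last two terms are summable, by (F) and $u>\frac23$. As
$U_t\ge\min_\Theta\bar f$, the sequence $U_t$ converges.
Summing~\eqref{eq:descent} then shows that $\sum_tw_tH_{t-1}<\infty$.

\subsubsection{Convergence of the risk}
By~\eqref{eq:gap}, Lemma~\ref{lem:stab} and the boundedness of $e_t$, we have
$H_t\le H_{t-1}+Cw_t$ for a constant $C$. Squaring,
\begin{equation*}
 H_t^2-H_{t-1}^2\le2Cw_tH_{t-1}+C^2w_t^2 .
\end{equation*}
The right side is summable, so $H_t$ converges. Its limit is $0$, because
$\sum_tw_tH_{t-1}<\infty$ and $\sum_tw_t=\infty$. Thus
$\bar f(\theta_t^\star)=U_t-H_t$ converges. So does $\bar f(\theta_t)$, since
$\theta_t-\theta_t^\star\to0$.

\subsubsection{Stationarity}
Let $\theta_t$ tend to a regular point $\theta_\infty$ along a subsequence.
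Along it, $\theta_t^\star\to\theta_\infty$, and hence
$\bar h_t(\theta_\infty)\to0$. Fix $\theta\in\Theta$ and put
$d=\theta-\theta_\infty$. For small $\tau>0$, (D) gives
$\bar h_t(\theta_\infty-\tau d)\ge0$ for all $t$. Averaging the inequality that
defines regularity, we obtain
\begin{equation}\label{eq:reflect}
 \bar h_t(\theta_\infty+\tau d)\le2\bar h_t(\theta_\infty)+o(\tau),
\end{equation}
where $o(\tau)$ does not depend on $t$. Therefore
\begin{equation*}
 \bar f_t(\theta_t^\star)\le\bar g_t(\theta_t^\star)
 \le\bar g_t(\theta_\infty+\tau d)
 \le\bar f_t(\theta_\infty+\tau d)+2\bar h_t(\theta_\infty)+o(\tau).
\end{equation*}
In the limit along the subsequence,
$\bar f(\theta_\infty)\le\bar f(\theta_\infty+\tau d)+o(\tau)$. This
is~\eqref{eq:stat}.\qed

\subsection{Convergence of \samm\ --- Proof of Proposition~\ref{prop:samm}}

Lemma~\ref{lem:draws}(ii) gives (C). Replace $g_t$ by $g_t+\epsilon_t$, which
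changes neither $\theta_t^\star$ nor $\delta_t$. Now $e_t\le2\epsilon_t$, and
$h_t\ge0$ within some distance $\sigma>0$ of $\Theta$. This gives (F). Taylor's
inequality for a step of length $\sigma$ against the gradient reads
\begin{equation*}
 0\le e_t-\sigma\|\nabla h_t(\theta_{t-1})\|+L\sigma^2/2 .
\end{equation*}
So $\nabla h_t(\theta_{t-1})$ is bounded. The $L$-Lipschitz maps $\nabla h_t$
are then uniformly bounded on $\Theta$, which gives (D). Every point is regular,
since the second differences of $h_t$ are at most $L\tau^2\|d\|^2$.

Finally, let $E_t$ be the event
$\delta_t(\theta_t)^2\le(1-\frac\mu2)\delta_t(\theta_{t-1})^2$. It occurs
whenever $\delta_t(\theta_{t-1})=0$. Otherwise, by (H) and Markov's inequality,
it fails with probability at most $\frac{1-\mu}{1-\mu/2}\le1-\frac\mu2$ given
$\cF_{t-1/2}$. Hence $\PP[E_t\mid\cF_{t-1}]\ge\frac\mu2$, and
Lemma~\ref{lem:draws}(i) gives (E). Proposition~\ref{prop:path} thus applies to
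almost every run.\qed

\subsection{Convergence of \somf\ --- Proof of Proposition~\ref{prop:somf}}

Note that (B) implies $0<v<u\le1$. Define the averaged masks by $\N_0^{(i)}=0$
and
\begin{equation*}
 \N_t^{(i)}=(1-\gamma_t^{(i)})\N_{t-1}^{(i)}+\gamma_t^{(i)}\M_t .
\end{equation*}
By Lemma~\ref{lem:draws}, almost surely, (C) holds and the sets
$\{t:\M_t=r\I\}$ and $\{t:i_t=i\}$ are frequent. In particular
$t/c_t^{(i)}=\bigO(\log t)$. The masks are independent of the indices, so those
drawn at the successive visits of sample $i$ are i.i.d.\ with mean $\I$.
Lemma~\ref{lem:draws}(ii), applied entrywise along these visits, gives almost
surely
\begin{equation}\label{eq:masks}
 \|\N_t^{(i)}-\I\|=\tO(t^{-v/2})\qquad\text{for each }i .
\end{equation}
Fix a run that has these properties and satisfies (A). The rest of the proof is
deterministic. In particular, it does not matter that the code and the
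dictionary update share the same mask.

\subsubsection{The surrogates verify (D)}
The vectors $\bbeta_t$ are averages of bounded vectors. For large $t$, the
inequality $\hat\ell_t(\balpha_t)\le\hat\ell_t(0)=0$ gives
$\|\balpha_t\|\le2\|\bbeta_t\|/\rho$. Hence $(\balpha_t)_t$ is bounded. Next,
consider the open set
\begin{equation*}
 \cU\triangleq\{\D\in\RR^{p\times k}:\D^\top\D\succ\tfrac\rho2\I\}.
\end{equation*}
For $\D\in\cU$, the function $\ell^{(i)}(\D,\cdot)$ has a unique minimizer
$\balpha$ on $\cA$. Comparison with $0$ gives $\|\D\balpha\|\le2\|\x^{(i)}\|$,
so these minimizers are uniformly bounded too. Choose $A$ such that
$\cA_0\triangleq\{\balpha\in\cA:\|\balpha\|\le A\}$ contains them and all the
$\balpha_t$.

We will apply Proposition~\ref{prop:path} with $\Theta=\cC$, $\theta_t=\D_t$ and
the losses
\begin{equation*}
 \tilde f^{(i)}\triangleq\min_{\balpha\in\cA_0}\ell^{(i)}(\cdot,\balpha),
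\end{equation*}
which coincide with $f^{(i)}$ on $\cU$. The functions
$\ell^{(i)}(\cdot,\balpha)$, $\balpha\in\cA_0$, have a common Lipschitz constant
on $\cC$, hence so do the $\tilde f^{(i)}$ and the $g_t$. Moreover
$g_t\ge\tilde f^{(i_t)}$ everywhere, and $\bar g_t$ is $\rho$-strongly convex
for large $t$ by (A). This is (D).

\subsubsection{The dictionary update verifies (E)}
No column update increases $\bar g_t$. It is therefore enough to find a uniform
contraction at the large times $t$ with $\M_t=r\I$. This is the classical linear
rate of block coordinate descent~\cite{luotseng,beck}, which we prove for
completeness. Put $\delta=\delta_t(\D_t)$, $\delta_-=\delta_t(\D_{t-1})$ and
$\Delta=\|\D_t-\D_{t-1}\|$. Summing quadratic growth over the $k$ column
updates gives
\begin{equation*}
 \tfrac\rho2\Delta^2\le\delta_-^2-\delta^2 .
\end{equation*}
Let $\V$ be the matrix whose $j$-th column is that of $\nabla\bar g_t$,
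evaluated just after the update of column $j$. The optimality conditions of the
$k$ updates add up to $\langle\V,\D_t-\D_t^\star\rangle\le0$. Each intermediate
dictionary is within $\Delta$ of $\D_t$, and $\nabla\bar g_t$ is
$A^2$-Lipschitz, so $\|\nabla\bar g_t(\D_t)-\V\|\le\sqrt kA^2\Delta$. By
convexity and~\eqref{eq:growth},
\begin{equation*}
 \delta^2\le\langle\nabla\bar g_t(\D_t)-\V,\D_t-\D_t^\star\rangle
 \le\sqrt{2k/\rho}\,A^2\Delta\,\delta .
\end{equation*}
The two displays give $\delta^2\le Q(\delta_-^2-\delta^2)$ with
$Q=4kA^4/\rho^2$, that is, $\delta^2\le\frac Q{1+Q}\delta_-^2$. So (E) holds,
and Lemma~\ref{lem:stab} yields $\|\D_t-\D_{t-1}\|=\tO(t^{-u})$.

\subsubsection{The estimators are consistent}
Fix $i$, and define the linear map
$T_t(\M)\triangleq\D_{t-1}^\top\M\,[\D_{t-1},\x^{(i)}]$. By~\eqref{eq:est}, the
matrix $\bS_t\triangleq[\G_t^{(i)},\bbeta_t^{(i)}]$ satisfies
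$\bS_t=(1-\gamma_t^{(i)})\bS_{t-1}+\gamma_t^{(i)}T_t(\M_t)$. The new mask
cancels in the lag $\Z_t\triangleq\bS_t-T_t(\N_t^{(i)})$, which obeys
\begin{equation*}
 \Z_t=(1-\gamma_t^{(i)})\bigl(\Z_{t-1}+(T_{t-1}-T_t)(\N_{t-1}^{(i)})\bigr).
\end{equation*}
All these matrices are bounded, and the last term is $\tO(t^{-u})$ by the
previous step. Also $\gamma_t^{(i)}\ge t^{-v}\one_{i_t=i}$, because
$c_t^{(i)}\le t$. Lemma~\ref{lem:forget} gives $\|\Z_t\|=\tO(t^{v-u})$. Together
with~\eqref{eq:masks}, this bounds $\bS_t-T_t(\I)=\Z_t+T_t(\N_t^{(i)}-\I)$. As
there are finitely many samples, we obtain in both variants
\begin{equation}\label{eq:zeta}
 \zeta_t\triangleq\|\G_t-\D_{t-1}^\top\D_{t-1}\|
 +\|\bbeta_t-\D_{t-1}^\top\x_t\|=\tO(t^{v-u}+t^{-v/2}).
\end{equation}

\subsubsection{The codes verify (F)}
The difference $\ell^{(i_t)}(\D_{t-1},\cdot)-\hat\ell_t$ is a quadratic function
whose gradient has norm at most $(A+1)\zeta_t$ on $\cA_0$. For large $t$ and
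$\balpha\in\cA_0$, quadratic growth of $\hat\ell_t$ around $\balpha_t$ therefore
gives
\begin{equation*}
 g_t(\D_{t-1})-\ell^{(i_t)}(\D_{t-1},\balpha)
 \le(A+1)\zeta_t\|\balpha-\balpha_t\|-\tfrac\rho2\|\balpha-\balpha_t\|^2
 \le\frac{(A+1)^2\zeta_t^2}{2\rho}.
\end{equation*}
Maximizing over $\balpha$ shows that $e_t=\bigO(\zeta_t^2)$. By~\eqref{eq:zeta},
$e_t\to0$ and $w_te_t=\tO(t^{2v-3u}+t^{-u-v})$. Both exponents are below $-1$ by
(B), so (F) holds.

\subsubsection{The limit points are regular}
Since $\G_t\succeq\rho\I$ for large $t$ and $\zeta_t\to0$, the set $\cU$
contains $\D_t$ for large $t$, as well as every limit point $\D_\infty$.
Danskin's formula~\cite{danskin} states that, if $\cA_0$ is compact and $\ell$
and $\nabla_{\D}\ell$ are jointly continuous, then
$\min_{\balpha\in\cA_0}\ell(\cdot,\balpha)$ has a derivative in each direction
$\W$, equal to the minimum of $\langle\nabla_{\D}\ell(\cdot,\balpha),\W\rangle$
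over the minimizers $\balpha$. At $\D_\infty$ the minimizer is unique, so the
directional derivative of each $\tilde f^{(i)}$ is linear in $\W$. The second
differences of these $n$ functions at $\D_\infty$ are thus $o(\tau)$. Those of
$g_t$ equal $\tau^2\|\W\balpha_t\|^2\le\tau^2A^2\|\W\|^2$. Hence $\D_\infty$ is
regular.

Proposition~\ref{prop:path} now gives convergence and stationarity for the risk
$\frac1n\sum_i\tilde f^{(i)}$. This risk equals $\bar f$ on the open set $\cU$,
which completes the proof.\qed

\subsubsection*{Extension to cyclic sampling}
Proposition~\ref{prop:somf} remains true if each epoch visits every sample once,
in orders chosen independently of the masks. Indeed, the sets $\{t:i_t=i\}$ then
have gaps below $2n$. The partial sums of $\pi_t^{(i)}-\frac1n$ lie in $[-1,1]$,
so summation by parts and~\eqref{eq:weights} give
$|\bar\pi_t^{(i)}-\frac1n|\le2w_t$, which implies (C). The proof uses nothing
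else about the indices.

\begin{thebibliography}{14}

\bibitem{mmtv} A.~Mensch, J.~Mairal, B.~Thirion, and G.~Varoquaux, ``Stochastic
subsampling for factorizing huge matrices,'' \emph{IEEE Trans. Signal
Process.}, vol.~66, no.~1, 2018. arXiv:1701.05363.

\bibitem{mbps} J.~Mairal, F.~Bach, J.~Ponce, and G.~Sapiro, ``Online learning
for matrix factorization and sparse coding,'' \emph{J. Mach. Learn. Res.},
vol.~11, pp.~19--60, 2010.

\bibitem{smm} J.~Mairal, ``Stochastic majorization-minimization algorithms for
large-scale optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2013,
pp.~2283--2291.

\bibitem{ssum} M.~Razaviyayn, M.~Sanjabi, and Z.-Q.~Luo, ``A stochastic
successive minimization method for nonsmooth nonconvex optimization with
applications to transceiver design in wireless communication networks,''
arXiv:1307.4457, 2013.

\bibitem{lyu} H.~Lyu, ``Stochastic regularized majorization-minimization with
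weakly convex and multi-convex surrogates,'' arXiv:2201.01652, 2022.

\bibitem{fedmm} A.~Dieuleveut, G.~Fort, M.~Hegazy, and H.-T.~Wai, ``Federated
majorize-minimization: Beyond parameter aggregation,'' arXiv:2507.17534, 2025.

\bibitem{neal} R.~M.~Neal and G.~E.~Hinton, ``A view of the EM algorithm that
justifies incremental, sparse, and other variants,'' in \emph{Learning in
Graphical Models}, 1998.

\bibitem{miso} J.~Mairal, ``Incremental majorization-minimization optimization
with application to large-scale machine learning,'' \emph{SIAM J. Optim.},
vol.~25, no.~2, 2015.

\bibitem{chung} K.~L.~Chung, ``On a stochastic approximation method,''
\emph{Ann. Math. Statist.}, vol.~25, no.~3, 1954.

\bibitem{powell} W.~Powell and H.~Lyu, ``Stochastic optimization with arbitrary
recurrent data sampling,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2024.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded
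random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, 1963.

\bibitem{luotseng} Z.-Q.~Luo and P.~Tseng, ``Error bounds and convergence
analysis of feasible descent methods: A general approach,'' \emph{Ann. Oper.
Res.}, vol.~46, 1993.

\bibitem{beck} A.~Beck and L.~Tetruashvili, ``On the convergence of block
coordinate descent type methods,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, 2013.

\bibitem{danskin} J.~M.~Danskin, ``The theory of max-min, with applications,''
\emph{SIAM J. Appl. Math.}, vol.~14, no.~4, 1966.

\end{thebibliography}
\end{document}
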